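# STRONG CONVERGENCE THEOREMS WITHOUT INVERSE-STRONG MONOTONICITY FOR GENERALIZED MIXED EQUILIBRIUM PROBLEMS AND COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Hu and Wong [Taiwanese J. Math. 15 (2011), 1341-1367] proved that an anchored forward-backward algorithm converges strongly to a common solution of a perturbed generalized mixed equilibrium problem and a countable family of fixed point problems, when such a solution exists. They required both mappings in the equilibrium problem to be inverse-strongly monotone. We show that, for suitable parameters, the same algorithm converges when the sum of these mappings is only monotone, hemicontinuous and of linear growth. With normalized steps, linear growth can be relaxed to boundedness on bounded sets. Our theorem contains theirs. For the class of monotone mappings with Lipschitz constant below a given bound, we obtain necessary and sufficient conditions for convergence when the parameter sequences are regular, for instance power laws. We also prove that no prescribed parameters work for this whole class if the weight of the fixed point mappings stays away from zero, as it does in the earlier theorem.

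*Mathematics Subject Classification*: 47H05, 47H09, 47J25.

*Key words and phrases*: Generalized mixed equilibrium problem, Monotone perturbation, Common fixed point, Halpern iteration, Strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_K$ is the metric projection onto a closed convex set $K$, and $F(S)$ is the fixed point set of a mapping $S$. A mapping $S:C\to C$ with $F(S)\ne\emptyset$ is quasi-nonexpansive if $\|Sx-z\|\le\|x-z\|$ for all $x\in C$ and $z\in F(S)$. A mapping $G:C\to H$ is $a$-inverse-strongly monotone, where $a>0$, if
$$\langle Gx-Gy,x-y\rangle\ge a\|Gx-Gy\|^2,\quad\forall x,y\in C,$$
and it is monotone if this holds with $a=0$.

Given $f:C\times C\to\mathbf R$, $\varphi:C\to\mathbf R$ and $A,B:C\to H$, put $G=A+B$. The generalized mixed equilibrium problem with perturbation asks for $z\in C$ with
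$$f(z,y)+\varphi(y)-\varphi(z)+\langle Gz,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $GMEPP$ for its solution set. The case $B=0$ is the problem of Peng and Yao [16], and the case $f=0$, $\varphi=0$ is a variational inequality.

For mappings $S_n:C\to C$, put $F=\bigcap_nF(S_n)$ and $\Omega=F\cap GMEPP$. To find a point of $\Omega$, Ceng, Hu and Wong [7] used the following scheme of Halpern type [12], with $u,x_1\in C$:
$$\begin{aligned}y_n&=T^{(f,\varphi)}_{\lambda_n}(x_n-\lambda_nGx_n),\\ x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_ny_n+\delta_nS_ny_n.\end{aligned}\tag{1.2}$$
The four weights are nonnegative with sum $1$. The resolvent $T_\lambda^{(f,\varphi)}$ and conditions (H1)-(H4) are recalled in Section 2.

**Theorem CHW** ([7, Theorem 3.1]). *Let $f$ satisfy (H1)-(H4) and be weakly upper semicontinuous in its first variable. Let $\varphi$ be convex and lower semicontinuous, and assume that $C$ is bounded or that the coercivity condition (A1) of [7] holds. Let $A$ and $B$ be $a_1$- and $a_2$-inverse-strongly monotone. Let the $S_n$ be nonexpansive, with $\sum_n\sup_{x\in K}\|S_{n+1}x-S_nx\|<\infty$ for bounded $K\subset C$, $F(\lim_nS_n)=F$ and $\Omega\neq\emptyset$. Suppose that*

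(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$;*

(iii) *$0<\liminf\lambda_n\le\limsup\lambda_n<\min\{a_1,a_2\}$;*

(iv) *the successive differences of $\{\lambda_n\}$ and of $\{\gamma_n/(1-\beta_n)\}$ tend to $0$.*

*Then $x_n\to P_\Omega u$.*

Later theorems on sequences of mappings, such as those of Aoyama and Kimura [1] and Boţ and Meier [4], relax side conditions of this kind. They use nonexpansivity of the forward-backward step, which can fail when $G$ is only monotone. For monotone Lipschitz mappings, common solutions are usually computed by adding an extragradient step [14, 16].

For a single monotone problem, with no mappings $S_n$, an anchor can stabilize the plain forward step. This is the iterative regularization of Bruck [5] and Bakushinskii [2]. Following Ryu, Yuan and Yin [18], the recent papers of Surina et al. [19], Cai and Zheng [6] and Chen [8] obtain residuals of order $n^{-1/2}$ for $L$-Lipschitz monotone mappings. They use particular schedules with $L^2\lambda_n^2\le\alpha_n/2$. The idea of attaching a small weight to additional inverse-strongly monotone equations appears in the regularization method of Kim and Buong [13]. Penalty schemes such as [17] also involve several scales, but they solve a problem restricted to the constraint set, whose solution set can be larger than $\Omega$.

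In this paper we remove inverse-strong monotonicity from Theorem CHW while keeping the scheme (1.2), and we determine what this requires of the parameters. Put $\theta_n=\gamma_n+\delta_n$. For regular parameter sequences, defined before Theorem 3.3, we prove that (1.2) converges for all admissible data in which $G$ has Lipschitz constant less than $L$ if and only if (i) holds and
$$\frac{\alpha_n}{\delta_n}\to0,\qquad\frac{\alpha_n\delta_n}{\theta_n^2\lambda_n^2}\to0,\qquad\lim_{n\to\infty}\frac{\theta_n\lambda_n^2}{(2-\theta_n)\alpha_n}\le\frac2{L^2}.$$
The first two conditions give the exact range for the weight $\delta_n$. They have no counterpart for a single monotone problem.

We do not follow a regularization path. Instead we show that certain weighted means of $\{y_n\}$ have all their weak cluster points in $\Omega$. Ergodic arguments for monotone splitting are classical; see Passty [15]. Our variation condition (C3) is modelled on the bounded variation hypothesis used in continuous time by Cominetti, Peypouquet and Sorin [10].

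## 2. Preliminaries and Notations

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. The conditions on $f$ are, for all $x,y,v\in C$:

(H1) $f(x,x)=0$;

(H2) $f(x,y)+f(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}f(x+t(v-x),y)\le f(x,y)$;

(H4) $f(x,\cdot)$ is convex and lower semicontinuous.

We call the data *admissible* if the following hold.

- $f$ satisfies (H1)-(H4), and $\varphi$ is convex and lower semicontinuous.
- $G$ is monotone, hemicontinuous (weakly continuous along segments) and bounded on bounded sets.
- Each $S_n$ is quasi-nonexpansive, and $\Omega\ne\emptyset$.
- Condition (Z) holds (see [1]): if $n_1<n_2<\cdots$, $v_j\in C$, $v_j\rightharpoonup v$ and $\|v_j-S_{n_j}v_j\|\to0$, then $v\in F$.

The data of Theorem CHW are admissible. Indeed, there $S_n$ converges uniformly on bounded sets to a nonexpansive $S$ with $F(S)=F$, so (Z) follows from the demiclosedness of $I-S$.

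The bifunction $h(x,y)=f(x,y)+\varphi(y)-\varphi(x)$ again satisfies (H1)-(H4). The next lemma therefore defines the resolvent without a coercivity assumption.

**Lemma 2.1** ([3]; [9, Lemma 2.12]). *If $h$ satisfies (H1)-(H4), then for each $\lambda>0$ and $x\in H$ there is exactly one $y\in C$ such that*
$$h(y,v)+\tfrac1\lambda\langle v-y,y-x\rangle\ge0,\quad\forall v\in C.$$

This point is $T_\lambda^{(f,\varphi)}x$. For $v\in C$ we shall use the convex lower semicontinuous function
$$\psi_v(y)=h(v,y)+\langle Gv,y-v\rangle,\quad y\in C.$$
Thus $z\in GMEPP$ means that $\psi_z\ge0$ on $C$. The following is Minty's classical argument.

**Lemma 2.2.** *For admissible data, a point $z\in C$ lies in $GMEPP$ if and only if $\psi_v(z)\le0$ for all $v\in C$.*

*Proof.* Necessity follows from $\psi_v(z)+\psi_z(v)\le0$. Conversely, let $y\in C$ and $v_t=z+t(y-z)$, $0<t<1$. Then
$$0=\psi_{v_t}(v_t)\le t\psi_{v_t}(y)+(1-t)\psi_{v_t}(z)\le t\psi_{v_t}(y).$$
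Divide by $t$ and let $t\downarrow0$. By (H3) and hemicontinuity, $\psi_z(y)\ge0$. ∎

Hence $GMEPP$ is closed and convex. So are the fixed point sets of quasi-nonexpansive mappings, and therefore $P_\Omega$ is well defined.

We always assume that $\alpha_n,\beta_n,\gamma_n\ge0$, that $\delta_n,\lambda_n>0$, and that $\alpha_n+\beta_n+\gamma_n+\delta_n=1$. We put
$$\theta_n=\gamma_n+\delta_n,\qquad\tau_n=\theta_n\lambda_n,\qquad\varepsilon_n=\frac{\alpha_n}{\tau_n},\qquad\mu_n=\theta_n+\frac{\beta_n\gamma_n}{\beta_n+\gamma_n},$$
with $0/0=0$ in the last expression. Note that $\theta_n\le\mu_n\le2\theta_n$.

Suppose that $\sum_n\alpha_n=\infty$, and let $m^*$ be the least index with $\alpha_m+\dots+\alpha_{m^*}\ge1$. A nonnegative sequence $\{t_n\}$ is called *negligible* if $\sum_{k=m}^{m^*}t_k\to0$ as $m\to\infty$. Summable sequences are negligible, and so are sequences with $t_n=o(\alpha_n)$.

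**Lemma 2.3.** *Let $\sum_n\alpha_n=\infty$, $0<c<1$ and $N\ge1$. For $N\le k\le n$ put*
$$\pi_{n,k}=\prod_{j=k+1}^n(1-c\alpha_j),\qquad[t_k]_n=\sum_{k=N}^n\pi_{n,k}t_k.$$
*Then $\pi_{n,k}\to0$ for each fixed $k$, $[\alpha_k]_n\to1/c$, and $[t_k]_n\to0$ for every negligible $\{t_k\}$.*

*Proof.* The first claim follows from $\sum_n\alpha_n=\infty$. The second follows from the telescoping identity $c[\alpha_k]_n=1-\prod_{j=N}^n(1-c\alpha_j)$.

For the third, split $\{N,N+1,\dots\}$ into consecutive intervals $W_1,W_2,\dots$ of the form $[m,m^*]$. Then $T_i=\sum_{k\in W_i}t_k\to0$. For $n\in W_j$ we have $[t_k]_n\le\sum_{i\le j}e^{-c(j-i-1)}T_i$, which tends to $0$ as $j\to\infty$. ∎

We shall also use the identity
$$\Big\|\sum_it_iv_i\Big\|^2=\Big(\sum_it_i\Big)\sum_it_i\|v_i\|^2-\sum_{i<j}t_it_j\|v_i-v_j\|^2.\tag{2.1}$$

## 3. Strong Convergence Theorems and Their Converses

We first prove the convergence theorem and then examine the necessity of its hypotheses.

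**Theorem 3.1.** *Let the data be admissible, let $u,x_1\in C$, and let $\{x_n\}$ be generated by (1.2). Suppose that*

(C1) *$\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\limsup\delta_n<1$;*

(C2) *$\alpha_n/\delta_n\to0$ and $\alpha_n\delta_n/\tau_n^2\to0$;*

(C3) *either $\{|\varepsilon_{n+1}-\varepsilon_n|\}$ is negligible, or $\alpha_n/(\theta_n\lambda_n^2)\to0$.*

*Suppose also that one of the following holds:*

(a) *$G$ is $a$-inverse-strongly monotone and $\limsup\tau_n/\mu_n<2a$;*

(b) *$A$ is inverse-strongly monotone (possibly zero), $B$ is monotone and $L$-Lipschitz with $L>0$, $\alpha_n>0$, and $\limsup L^2\tau_n^2/(\mu_n\alpha_n)<2$;*

(c) *$\sup_{x\in C}\|Gx\|/(1+\|x\|)<\infty$ and $\theta_n\lambda_n^2=o(\alpha_n)$;*

(d) *$\theta_n\lambda_n^2=o(\alpha_n)$, $\sum_n|\varepsilon_{n+1}-\varepsilon_n|<\infty$, and (1.2) is run with $\lambda_n/\nu_n$ in place of $\lambda_n$, where $\nu_n=\max\{1,\|Gx_1\|,\dots,\|Gx_n\|\}$.*

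*Then $\{x_n\}$ converges strongly to $P_\Omega u$.*

Multiplying the two limits in (C2) shows that $\varepsilon_n\to0$. Hence (C3) is automatic when $\{\varepsilon_n\}$ is eventually monotone.

*Proof.* Put $z=P_\Omega u$ and
$$s_n=\|x_n-z\|^2,\qquad d_n=Gx_n-Gz,\qquad e_n=x_n-y_n,\qquad w_n=y_n-S_ny_n,$$
$$E_n=\theta_n\|e_n\|^2+\delta_n\|w_n\|^2.$$
Then
$$x_{n+1}=x_n+\alpha_n(u-x_n)-\theta_ne_n-\delta_nw_n.\tag{3.1}$$
In case (d), the symbols $\lambda_n,\tau_n,\varepsilon_n$ refer from now on to the normalized steps. Conditions (C2) and (C3) will be verified for these steps in Step 3, before they are used.

**Step 1.** There are $\kappa\in(0,1)$ and $0\le\sigma_n\to0$ such that, for all large $n$,
$$\frac{\tau_n^2}{\mu_n}\|d_n\|^2\le2\kappa^2\big(\tau_n\langle d_n,x_n-z\rangle+\alpha_ns_n\big)+\sigma_n\alpha_n.\tag{3.2}$$

Note that $\langle d_n,x_n-z\rangle\ge0$. In case (a), (3.2) follows from $a\|d_n\|^2\le\langle d_n,x_n-z\rangle$.

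In case (b), let $a$ be the constant of $A$. Choose $r>0$ and $\kappa\in(0,1)$ such that $(1+r)L^2\tau_n^2/\mu_n\le2\kappa^2\alpha_n$ for large $n$. Since $B$ is monotone,
$$\|d_n\|^2\le\frac{1+1/r}{a}\langle d_n,x_n-z\rangle+(1+r)L^2s_n.$$
Moreover $\tau_n/\mu_n=\varepsilon_n\tau_n^2/(\mu_n\alpha_n)\to0$. This gives (3.2).

In case (c), use $\tau_n^2/\mu_n\le\theta_n\lambda_n^2=o(\alpha_n)$ and $\|d_n\|^2=O(1+s_n)$. In case (d), we have $\|d_n\|/\nu_n\le1+\|Gz\|$, so the left side of (3.2) is $o(\alpha_n)$.

**Step 2.** With $c=1-\kappa$, there are $c_1>0$ and $N$ such that, for $n\ge N$,
$$s_{n+1}+c_1E_n\le(1-c\alpha_n)s_n+2\alpha_n\langle u-z,x_{n+1}-z\rangle+\sigma_n\alpha_n/\kappa.\tag{3.3}$$

By (C1) we can choose $N$ and $c_0>0$ so that, for $n\ge N$, (3.2) holds, $\alpha_n\le\min\{c,1/2\}$, $\sigma_n\le\kappa$ and $\beta_n+\gamma_n\ge c_0$. We omit the index $n$ in this step.

For $v\in C$, the definition of $y$ and (H2) give
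$$\lambda h(v,y)+\lambda\langle Gx,y-v\rangle\le\langle e,y-v\rangle.$$
Since $y-v=x-v-e$, this can be written as
$$\lambda\psi_v(y)\le\langle e,y-v\rangle+\lambda\langle Gx-Gv,e\rangle-\lambda\langle Gx-Gv,x-v\rangle.\tag{3.4}$$
Take $v=z$. As $\psi_z(y)\ge0$, we get
$$\|y-z\|^2=s-\|e\|^2-2\langle e,y-z\rangle\le s-\|e\|^2+2\lambda\langle d,e\rangle-2\lambda\langle d,x-z\rangle.\tag{3.5}$$

Let $V=\beta(x-z)+\gamma(y-z)+\delta(Sy-z)$ and $\tilde w=w+\beta e/(\beta+\gamma)$. Completing the square yields
$$\beta\gamma\|e\|^2+\beta\delta\|e+w\|^2+\gamma\delta\|w\|^2=(1-\alpha)(\mu-\theta)\|e\|^2+\delta(\beta+\gamma)\|\tilde w\|^2.$$
By (2.1), (3.5) and $\|Sy-z\|\le\|y-z\|$, it follows that
$$\|V\|^2\le(1-\alpha)\big\{(1-\alpha)s-\mu\|e\|^2+2\tau\langle d,e\rangle-2\tau\langle d,x-z\rangle\big\}-c_0\delta\|\tilde w\|^2.$$
From (3.2),
$$2\tau\langle d,e\rangle\le\kappa\mu\|e\|^2+\frac{\tau^2\|d\|^2}{\kappa\mu}\le\kappa\mu\|e\|^2+2\kappa\tau\langle d,x-z\rangle+2\kappa\alpha s+\frac{\sigma\alpha}\kappa.$$
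Also $(1-\alpha)(1-\alpha+2\kappa\alpha)\le1-2c\alpha+\alpha^2\le1-c\alpha$. Therefore
$$\|V\|^2\le(1-c\alpha)s+\frac{\sigma\alpha}\kappa-\frac c2\theta\|e\|^2-c_0\delta\|\tilde w\|^2.$$
Finally, $E\le3\theta\|e\|^2+2\delta\|\tilde w\|^2$ and
$$s_{n+1}=\|V+\alpha(u-z)\|^2\le\|V\|^2+2\alpha\langle u-z,x_{n+1}-z\rangle.$$
So (3.3) holds with $c_1=\min\{c/6,c_0/2\}$.

**Step 3.** The sequences $\{x_n\}$, $\{Gx_n\}$ and $\{y_n\}$ are bounded.

If $n\ge N$ and $s_{n+1}>s_n$, then (3.3) forces $\alpha_n>0$ and $cs_{n+1}\le2\|u-z\|\sqrt{s_{n+1}}+1$. Thus $s_{n+1}\le\max\{s_n,R\}$ for a constant $R$. Hence $\{x_n\}$ is bounded, and so is $\{Gx_n\}$.

In case (d), the nondecreasing sequence $\{\nu_n\}$ is therefore bounded. Normalization multiplies $\alpha_n\delta_n/\tau_n^2$ by $\nu_n^2$ and $\varepsilon_n$ by $\nu_n$. It thus preserves (C2) and the bounded variation of $\{\varepsilon_n\}$. So (C2) and (C3) hold in all four cases.

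Dividing (3.2) by $\theta_n$ and using $\mu_n\le2\theta_n$, we obtain
$$\tfrac12\lambda_n^2\|d_n\|^2\le2\lambda_n\|d_n\|\sqrt{s_n}+\frac{\alpha_n}{\delta_n}(2s_n+\sigma_n).$$
Hence $\{\lambda_nd_n\}$ is bounded. By (3.5), $\|y_n-z\|^2\le s_n+\lambda_n^2\|d_n\|^2$, so $\{y_n\}$ is bounded.

**Step 4.** In the notation of Lemma 2.3,
$$[\alpha_k\|e_k\|]_n\to0,\quad[\alpha_k\|w_k\|]_n\to0,\quad[\varepsilon_k\delta_k\|w_k\|]_n\to0,\quad[\varepsilon_kE_k]_n\to0.\tag{3.6}$$

Iterating (3.3) and applying Lemma 2.3 gives
$$s_{n+1}+c_1[E_k]_n\le2[\alpha_k\langle u-z,x_{k+1}-z\rangle]_n+o(1).\tag{3.7}$$
In particular $\sup_n[E_k]_n<\infty$. The last limit in (3.6) follows, since $\varepsilon_k\to0$ and $\pi_{n,k}\to0$ for fixed $k$.

If $t_k\ge0$ and $t_k^2=o(\alpha_k)$, the Cauchy-Schwarz inequality gives
$$[t_k\sqrt{E_k}]_n\le[t_k^2]_n^{1/2}[E_k]_n^{1/2}\to0.\tag{3.8}$$
By (C2), this applies to $t_k=\alpha_k/\sqrt{\delta_k}$ and to $t_k=\varepsilon_k\sqrt{\delta_k}$. Both $\|e_k\|$ and $\|w_k\|$ are at most $\sqrt{E_k/\delta_k}$, so the other three limits follow.

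**Step 5.** $\limsup_n[\alpha_k\psi_v(y_k)]_n\le0$ for every $v\in C$.

By (3.4), the monotonicity of $G$ and $\langle e_k,y_k-v\rangle\le\langle e_k,x_k-v\rangle$,
$$\alpha_k\psi_v(y_k)\le\varepsilon_k\theta_k\langle e_k,x_k-v\rangle+\alpha_k\|Gx_k-Gv\|\|e_k\|.$$
The weighted sum of the last term tends to $0$ by (3.6). Under the second alternative of (C3), so does that of the first term, by (3.8) with $t_k=\alpha_k/(\lambda_k\sqrt{\theta_k})$.

Assume now the first alternative, and put $D_k=\|x_k-v\|^2$. By (3.1),
$$\begin{aligned}\varepsilon_k\theta_k\langle e_k,x_k-v\rangle={}&\tfrac12\varepsilon_k(D_k-D_{k+1})+\tfrac12\varepsilon_k\|x_{k+1}-x_k\|^2\\&+\varepsilon_k\alpha_k\langle u-x_k,x_k-v\rangle-\varepsilon_k\delta_k\langle w_k,x_k-v\rangle.\end{aligned}$$
We have $\|x_{k+1}-x_k\|^2\le3\alpha_k^2\|u-x_k\|^2+3E_k$. Hence the weighted sums of the last three terms tend to $0$ by (3.6) and Lemma 2.3. For the first term, observe that
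$$\pi_{n,k+1}\varepsilon_{k+1}-\pi_{n,k}\varepsilon_k=\pi_{n,k}(\varepsilon_{k+1}-\varepsilon_k)+c\,\pi_{n,k+1}\alpha_{k+1}\varepsilon_{k+1}.$$
Summation by parts gives
$$[\varepsilon_k(D_k-D_{k+1})]_n\le\Big(\sup_kD_k\Big)\Big(\pi_{n,N}\varepsilon_N+[|\varepsilon_{k+1}-\varepsilon_k|]_n+c[\alpha_k\varepsilon_k]_n\Big),$$
and the right side tends to $0$ by Lemma 2.3.

**Step 6.** Every weak cluster point $\bar y$ of the means $\bar y_n=[\alpha_ky_k]_n/[\alpha_k]_n$ lies in $\Omega$.

The means are defined for large $n$, belong to $C$ and are bounded. Each $\psi_v$ is convex and weakly lower semicontinuous, so Step 5 gives $\psi_v(\bar y)\le0$. By Lemma 2.2, $\bar y\in GMEPP$.

Let $\xi=\bar y-P_F\bar y$ and $r>0$. We claim that there are $r'>0$ and $N'$ such that
$$k\ge N',\ \|w_k\|<r'\quad\Longrightarrow\quad\langle\xi,y_k-P_F\bar y\rangle\le r.$$
Otherwise some subsequence satisfies $w_{k_j}\to0$, $y_{k_j}\rightharpoonup v$ and $\langle\xi,v-P_F\bar y\rangle\ge r$. By (Z) we have $v\in F$, which contradicts the characterization of $P_F\bar y$.

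Since $\{y_k\}$ is bounded, the claim provides a constant $K$ such that
$$\langle\xi,y_k-P_F\bar y\rangle\le r+K\|w_k\|,\quad\forall k\ge N'.$$
Averaging and using (3.6), we find $\|\xi\|^2\le r$. As $r$ is arbitrary, $\bar y\in F$.

**Step 7.** $x_n\to z$.

We have $\|x_{k+1}-y_k\|\le\alpha_k\|u-y_k\|+\|e_k\|+\|w_k\|$. By (3.6) and Lemma 2.3, we may thus replace $x_{k+1}$ by $y_k$ in (3.7). Consequently
$$\limsup_{n\to\infty}s_{n+1}\le\frac2c\limsup_{n\to\infty}\langle u-z,\bar y_n-z\rangle\le0,$$
where the last inequality follows from Step 6 and $z=P_\Omega u$. ∎

We turn to the converses. From now on the parameters are prescribed independently of the data. For $0<L\le\infty$, call them *$L$-convergent* if $x_n\to P_\Omega u$ for all admissible data in which $G$ has a Lipschitz constant less than $L$, and for all $u,x_1\in C$.

All our examples are linear and planar. We regard the complex plane as a real Hilbert space and take
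$$H=C=\mathbb C,\quad\varphi=0,\quad f(x,y)=\langle imx,y-x\rangle,\quad Gx=gx,\quad S_n=S,\tag{3.9}$$
where $m\in\mathbf R$, $\operatorname{Re}g\ge0$, and $S$ is real-linear and nonexpansive. These data are admissible, and
$$y_n=q_nx_n,\qquad q_n=\frac{1-\lambda_ng}{1+i\lambda_nm}.$$
If $g+im\ne0$, then $\Omega=\{0\}$.

The next theorem assumes no regularity of the parameters. Its first two conclusions are Halpern's classical necessary conditions [12].

**Theorem 3.2.** *Suppose that the parameters are $L$-convergent for some $L>0$, and put $\rho_k=\tau_k/\sqrt{1+\lambda_k^2}$. Then $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and*
$$\sum_{k\le n}\alpha_k=o\Big(\sum_{k\le n}\delta_k\Big),\qquad\sum_{k\le n}\alpha_k=o\Big(\sum_{k\le n}\frac{\rho_k^2}{\delta_k}\Big),\qquad\sum_{k\le n}\rho_k^2=O\Big(\sum_{k\le n}\alpha_k\Big).\tag{3.10}$$
*In particular, $\liminf\delta_n=0$.*

*Proof.* Take $g=m=0$ and $S=I$. Then $x_{n+1}-u=(1-\alpha_n)(x_n-u)$ must tend to $0$. Since $\alpha_n<1$, we get $\sum_n\alpha_n=\infty$.

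Take $g=m=0$, $S=0$, $u=1$ and $x_1=0$. Then $x_{n+1}=\alpha_n+(1-\alpha_n-\delta_n)x_n\to0$, so $\alpha_n\to0$. Moreover
$$\sum_{k\le n}\alpha_k=x_{n+1}+\sum_{k\le n}(\alpha_k+\delta_k)x_k=o\Big(\sum_{k\le n}(\alpha_k+\delta_k)\Big),$$
which proves the first relation in (3.10).

Take $g=0$, $m=1$, $Sx=\operatorname{Re}x$, $u=1$ and $x_1=0$. Write $x_k=\xi_k+i\eta_k$, so that $\xi_k,\eta_k\to0$. The recursion reads
$$\xi_{k+1}=\alpha_k+\beta_k\xi_k+\theta_k\frac{\xi_k+\lambda_k\eta_k}{1+\lambda_k^2},\qquad\eta_{k+1}=\beta_k\eta_k+\gamma_k\frac{\eta_k-\lambda_k\xi_k}{1+\lambda_k^2}.$$
Since $\theta_k\lambda_k^2/(1+\lambda_k^2)=\rho_k^2/\theta_k\le\rho_k^2/\delta_k$, the first equation gives
$$\alpha_k\le\xi_{k+1}-\xi_k+(\alpha_k+\rho_k^2/\delta_k)|\xi_k|+\rho_k|\eta_k|.\tag{3.11}$$
The second gives $|\eta_{k+1}|\le(1-\delta_k)|\eta_k|+\rho_k|\xi_k|$. By convexity of the square,
$$\eta_{k+1}^2\le(1-\delta_k)\eta_k^2+\rho_k^2\xi_k^2/\delta_k.$$
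Let $\Lambda_n=\sum_{k\le n}(\alpha_k+\rho_k^2/\delta_k)$, so that $\Lambda_n\to\infty$. Summing the last inequality yields $\sum_{k\le n}\delta_k\eta_k^2=o(\Lambda_n)$. By the Cauchy-Schwarz inequality, $\sum_{k\le n}\rho_k|\eta_k|=o(\Lambda_n)$. Summing (3.11) now gives $\sum_{k\le n}\alpha_k=o(\Lambda_n)$, which is the second relation.

Finally, take $g=i\ell$ with $0<\ell<\min\{1,L\}$, $m=0$, $S=I$, $u=0$ and $x_1=1$. Then
$$|x_{n+1}|^2=\prod_{k\le n}\big((1-\alpha_k)^2+\ell^2\tau_k^2\big)\ge\prod_{k\le n}(1-\alpha_k)^2(1+\ell^2\rho_k^2).$$
Here $x_n\to0$, $\rho_k\le1$ and $\sup_k\alpha_k<1$, so taking logarithms gives the third relation. If $\inf_k\delta_k>0$, the second and third relations contradict each other. ∎

For positive $\alpha_n$, put
$$\omega_n=\frac{\theta_n\lambda_n^2}{(2-\theta_n)\alpha_n}.$$
We call the parameters *regular* if $\{\varepsilon_n\}$ is eventually monotone and each of $\theta_n$, $\alpha_n/\delta_n$, $\alpha_n\delta_n/\tau_n^2$ and $\omega_n$ has a limit in $[0,\infty]$.

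A *staged version* of an arbitrary parameter sequence is obtained by using its $n$th set of parameters for $k_n$ consecutive iterations, where the integers $k_n$ satisfy $k_n\alpha_n\ge1$.

**Theorem 3.3.** *Let $0<L\le\infty$ and let $\alpha_n>0$ for all $n$. Consider the conditions*
$$\alpha_n\to0,\qquad\frac{\alpha_n}{\delta_n}\to0,\qquad\frac{\alpha_n\delta_n}{\tau_n^2}\to0,\qquad\limsup_{n\to\infty}\omega_n\le\frac2{L^2},\tag{3.12}$$
*where $2/L^2=0$ if $L=\infty$.*

(i) *Regular parameters are $L$-convergent if and only if $\sum_n\alpha_n=\infty$ and (3.12) holds.*

(ii) *For arbitrary parameters, every staged version is $L$-convergent if and only if (3.12) holds.*

*Proof.* **Step 1.** Sufficiency.

Assume (3.12). Then
$$\frac{\delta_n}{\theta_n}=\frac{\alpha_n\delta_n}{\tau_n^2}(2-\theta_n)\omega_n\to0.$$
Hence $\delta_n\to0$, $\gamma_n/\theta_n\to1$ and $\beta_n+\gamma_n\to1$. It follows that $\mu_n/\theta_n=2-\theta_n+o(1)$, and so
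$$\frac{\tau_n^2}{\mu_n\alpha_n}=(1+o(1))\omega_n.$$
If $G$ is $\ell$-Lipschitz with $0<\ell<L$, hypothesis (b) of Theorem 3.1 therefore holds with $A=0$, $B=G$ and the constant $\ell$.

In (i), conditions (C1)-(C3) hold as well. In (ii), repeating terms preserves all the limits, and each stage contributes at least $1$ to the sum of the anchor weights. In a staged version, an interval $[m,m^*+1]$ meets at most three stages. Since $\varepsilon_n\to0$, the first alternative of (C3) holds. Theorem 3.1 thus applies in both cases.

**Step 2.** Necessity of the first three limits and, in (i), of $\sum_n\alpha_n=\infty$.

Theorem 3.2 gives $\alpha_n\to0$, and also $\sum_n\alpha_n=\infty$ in (i). Let $t_n$ denote either $\delta_n$ or $\tau_n^2/\delta_n$, and suppose that $\alpha_n/t_n\not\to0$. Then $t_n\le K\alpha_n$ on an infinite set $J$, for some constant $K$.

In (i), regularity lets us take $J$ to contain all large $n$. As $\rho_n\le\tau_n$, this contradicts (3.10).

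In (ii), choose the stage lengths recursively so that, for $n\in J$, we have $k_n\alpha_n\ge\sum_{j<n}k_jt_j$. Then $\sum_{j\le n}k_jt_j\le(1+K)\sum_{j\le n}k_j\alpha_j$ for $n\in J$. This contradicts (3.10) for that staged version.

**Step 3.** Necessity of the bound on $\omega_n$.

Suppose that the bound fails. Then $\theta_n\to\theta\in[0,1]$ and $\omega_n\to\omega\in(2/L^2,\infty]$ along an infinite set $J$. In (i) we take $J$ to be the set of all indices. Choose $0<\ell<L$ with $\ell^2\omega>2$, and put $\zeta=\ell/(2-\theta)$. In (3.9) take
$$g=i\ell,\qquad m=\zeta-\ell,\qquad S=I,\qquad u=0,\qquad x_1=1.$$
Then $\Omega=\{0\}$, and an iteration with the $n$th parameters multiplies the current point by
$$r_n=1-\alpha_n-\frac{i\theta_n\lambda_n\zeta}{1+i\lambda_nm}.$$
This number is not real, so it is nonzero. Direct computation gives
$$|r_n|^2=(1-\alpha_n)^2+\frac{\theta_n\lambda_n^2\,\zeta\,\big(\theta_n\zeta-2(1-\alpha_n)m\big)}{1+\lambda_n^2m^2}.$$
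Since $\theta\zeta-2m=\ell$, we have along $J$
$$\frac{|r_n|^2-1}{\alpha_n}=-2+\alpha_n+\frac{\ell^2+o(1)}{1/\omega_n+m^2\lambda_n^2/\omega_n}.$$
By Step 2, $\lambda_n^2/\omega_n\le2\alpha_n/\delta_n\to0$. So the right side tends to $\ell^2\omega-2\in(0,\infty]$, and $|r_n|>1$ for all large $n\in J$.

In (i), $|x_n|$ is then positive and eventually increasing. In (ii), for each large $n\in J$ we can choose $k_n$ so that the iterate has modulus at least $1$ at the end of stage $n$. In neither case do the iterates tend to $0$. ∎

The constant in case (a) of Theorem 3.1 is also the best possible.

**Theorem 3.4.** *Let $a>0$. Suppose that $\alpha_n\to0$ and $(\beta_n,\gamma_n,\delta_n,\lambda_n)\to(\beta,\gamma,\delta,\lambda)$, where $0<\delta<1$ and $0<\lambda<\infty$. Denote the limits of $\theta_n,\tau_n,\mu_n$ by $\theta,\tau,\mu$. If $\tau/\mu>2a$, then there are data (3.9), with $G$ $a$-inverse-strongly monotone, such that $|x_n|\to\infty$ for $u=0$ and $x_1=1$.*

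*Proof.* Put $\chi=\theta/\mu$. For $t>0$ take $g=it/(1+iat)$ and $m=(\chi-1)t$. Then $\operatorname{Re}g=a|g|^2$, so $G$ is $a$-inverse-strongly monotone. As $t\downarrow0$, the limit $q=\lim_nq_n$ satisfies
$$1-q=i\lambda\chi t+\big(\lambda a+\lambda^2\chi(\chi-1)\big)t^2+O(t^3).$$
Thus, for $0\le b\le1$,
$$|1-b(1-q)|=1-b\big(\lambda a+\lambda^2\chi(\chi-1)\big)t^2+\tfrac12b^2\lambda^2\chi^2t^2+O(t^3).$$
Apply this with $b=\gamma/(\beta+\gamma)$ and with $b=1$. Since $\gamma^2/(\beta+\gamma)+\delta=2\theta-\mu$, we obtain
$$|\beta+\gamma q|+\delta|q|=1+\Big(\frac{\tau^2}{2\mu}-a\tau\Big)t^2+O(t^3).$$
Fix $t>0$ for which this exceeds $1$. The numbers $\zeta$ with $|\zeta|=1$ and $|\beta+\gamma q+\delta\zeta q|>1$ then form a nonempty open subset of the unit circle.

Since $g$ is not real, $q_n\ne0$. So only countably many $\zeta$ make one of the numbers $r_n=\beta_n+\gamma_nq_n+\delta_n\zeta q_n$ vanish. Choose $\zeta$ in the open set and different from these, and let $Sx=\zeta x$. Then $|x_{n+1}|=|r_1\cdots r_n|\to\infty$. ∎

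**Remark 3.1.** Theorem 3.1 compares with earlier results as follows.

(i) It contains Theorem CHW. There $G$ is $a$-inverse-strongly monotone with $a=a_1a_2/(a_1+a_2)$, by the Cauchy-Schwarz inequality. Also $\tau_n/\mu_n\le\lambda_n$ and $\min\{a_1,a_2\}\le2a$. After discarding finitely many terms, (C1), (C2), the second alternative of (C3) and (a) all hold. Hypothesis (iv) and the coercivity assumption are not needed.

(ii) Case (a) is close to known results for averaged mappings. For instance, Giselsson [11] shows that under-relaxation permits forward-backward steps beyond $2a$. The main advance lies in cases (b)-(d) and in the converses. By Theorem 3.2, an extension to monotone Lipschitz mappings is impossible under the hypothesis $\liminf\delta_n>0$ of Theorem CHW.

(iii) For $\beta_n=0$, case (b) gives strong convergence when $\limsup L^2\lambda_n^2/\alpha_n<2$, in the presence of the fixed point constraints. The schedules of [6, 8, 19], which treat a single monotone problem, have this ratio at most $1/2$. Those papers prove residual rates, whereas we make no claim about rates.

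**Remark 3.2.** Condition (C3) cannot be deleted from Theorem 3.1; a related continuous-time counterexample is given in [10]. In (3.9) take $g=0$, $m=1$, $S=I$ and $u=1$. Start the iteration at $n=3$, with $\beta_n=0$, $\lambda_n=n^{-2/3}$ and $\delta_n=n^{-1/2}$.

Let $t_n=\sum_{3\le k<n}\arctan\lambda_k$, and cover the unit circle by three arcs of length $2\pi/3$. For one of these arcs, the set $J$ of indices $n$ with $e^{it_{n+1}}$ in the arc satisfies $\sum_{n\in J}1/n=\infty$. Put $\alpha_n=1/n$ on $J$ and $\alpha_n=0$ elsewhere. Then (C1), (C2) and (a) hold. The points $v_n=e^{it_n}x_n$ satisfy
$$v_{n+1}=\alpha_ne^{it_{n+1}}+(1-\alpha_n)(1+\lambda_n^2)^{-1/2}v_n.$$
Since $\sum_n\lambda_n^2<\infty$, convergence of $x_n$ to $P_\Omega u=0$ would give $\sum_{k\le n}\alpha_ke^{it_{k+1}}=o(\sum_{k\le n}\alpha_k)$. By the choice of $J$, however, the left side has modulus at least $\frac12\sum_{k\le n}\alpha_k$.

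We close with two explicit consequences.

**Corollary 3.1.** *Let $0\le\beta<1$ and $0<L<\infty$. Suppose that $\alpha_n>0$ for all $n$ and that, for large $n$,*
$$\beta_n=\beta,\qquad\alpha_n=\alpha_0n^{-p},\qquad\lambda_n=\lambda_0n^{-q},\qquad\delta_n=\delta_0n^{-r},$$
*where $\alpha_0,\lambda_0,\delta_0,p>0$ and $q,r\ge0$. The parameters are $L$-convergent if and only if*
$$r<p\le1,\qquad p\le2q<p+r,$$
*and, when $2q=p$, also $L^2\lambda_0^2(1-\beta)\le2\alpha_0(1+\beta)$.*

*Proof.* These parameters are regular and $\theta_n\to1-\beta$. Apply Theorem 3.3(i). ∎

**Corollary 3.2.** *Let the data be admissible, and take*
$$\alpha_n=(n+2)^{-1},\quad\lambda_n=(n+2)^{-2/3},\quad\delta_n=(n+2)^{-1/2},\quad\beta_n=0,\quad\gamma_n=1-\alpha_n-\delta_n.$$
*If $G$ has at most linear growth, then (1.2) converges strongly to $P_\Omega u$. With $\lambda_n/\nu_n$ in place of $\lambda_n$, this holds for all admissible data.*

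*Proof.* Conditions (C1) and (C2) hold, $\{\varepsilon_n\}$ decreases to $0$, and $\theta_n\lambda_n^2=o(\alpha_n)$. Apply cases (c) and (d) of Theorem 3.1. ∎
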